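# What Is a Prediction Worth? A Sharp Exchange Rate Between Labels and Predictions for Every Sequential Test of Small Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many labels can be replaced by predictions in hypothesis testing. Suppose there are $n$ labeled samples, $N$ unlabeled samples, and a predictor that explains a fraction $R^2$ of the label variance. These data are worth $n+R^2N$ labels under label shift. They are worth $n/(1-R^2\frac{N}{n+N})$ labels if the test must stay valid for arbitrary predictions.

Both expressions are familiar from the asymptotic variance of a mean. We prove that they govern every testing problem with small effects, including composite nulls, arbitrary stopping rules, and models with as many parameters as observations. Every sequential test that uses slightly fewer labels than this has a semi-supervised counterpart whose type-I error is no larger. When the predictions are accurate, the two stopping times have almost the same distribution. A matching converse shows that no test gains more. The results are non-asymptotic and follow from a new comparison theorem for statistical experiments.

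## 1. Introduction

Many testing problems involve an expensive label and a cheap proxy for it. Consider the evaluation of a large language model (LLM). Question $i$ has a topic $w_i$, a human verdict $Y_i\in\{0,1\}$ on the model's answer, and a verdict $X_i$ from an automatic judge. Let $\theta_i=P(Y_i=1)$, and call the sequence $(w_i,\theta_i)_i$ the *profile* of the model. For arbitrary sets of profiles $\mathcal H_0,\mathcal H_1$, we study
$$(\mathcal P)\qquad H_0:\ \text{profile}\in\mathcal H_0\quad\text{versus}\quad H_1:\ \text{profile}\in\mathcal H_1 .$$
Two instances are whether the overall accuracy has improved, and whether it has improved on at least one topic. A third is whether it has dropped on more than 5% of a million topics.

Tenzer, Tolochinsky and Romano (2026) address the first two by betting on predictions. Their test is anytime valid under label shift or concept shift, and its e-statistic has non-trivial power for binary data. They leave its growth rate and stopping time open.

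Behind that problem lies a more basic one. Semi-supervised tests are designed one at a time, and their efficiency is mostly understood for smooth estimands, or in the limit of a vanishing level. *Can every test be powered by predictions without losing validity, and exactly how many labels does this save?*

### Preview of Our Method and Main Contributions

Our first contribution, in Section 3, is a comparison theorem. Suppose each observation in one experiment can be imputed without bias from a second experiment, with slightly smaller variance. If each observation is only weakly informative, then any sequential procedure for the first experiment can be reproduced in the second. If the variance condition fails, the reproduction only abstains more often. The horizon and the number of possible outputs enter through logarithms, and the hypotheses do not enter at all.

Our second contribution, in Section 4, applies this theorem in both directions. For small effects, semi-supervised testing is equivalent to supervised testing with an explicit number of labels. The equivalence covers the whole law of the stopping time, at every level $\alpha$. We also locate the effect size at which it breaks down, and find the exchange rate beyond that point up to a constant.

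The results are information-theoretic. We do not give a polynomial-time implementation.

## 2. Background and related work

### 2.1 Data and sequential procedures

Units $i=1,\dots,T$ arrive in order. We always see the context $w_i$ and the proxy $X_i$. We see $Y_i$ when an independent coin $\xi_i\sim\mathrm{Ber}(\pi_{w_i})$ equals one, so $\pi$ plays the role of $n/(n+N)$. Contexts and proxies take values in finite sets, whose sizes appear in no bound.

Given the contexts, the units are independent but need not be identically distributed. Our guarantees hold for each sequence of contexts, and hence for random contexts by averaging.

The benchmark $\mathrm{Lab}(r)$ shows the same contexts and no proxies. It reveals each label independently with probability $r_{w_i}$.

A *procedure* has outputs $j=1,\dots,J$, attached to times $t_1\le\dots\le t_J\le T$. It is described by the probabilities $\sigma_j\ge0$ of giving output $j$. Each $\sigma_j$ is a function of the first $t_j$ observations, and $\sum_{j\geq 1}\sigma_j\le1$. With the remaining probability $\sigma_0$, the procedure *abstains*.

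A fixed-sample test has $J=1$. A sequential test has $J=T$, with output $j$ meaning "reject at time $j$". In both cases, abstaining means not rejecting.

### 2.2 Related work

Prediction-powered inference (PPI; Angelopoulos et al., 2023a,b) corrects predictions with labeled residuals, as in Robins et al. (1994). It has been extended to risk control (Einbinder et al., 2025), U-statistics (Kim et al., 2024), and e-values that are products of bounded factors (Csillag et al., 2025). Zhou et al. (2026) obtain first-order optimal labeling designs within a class of betting tests. For general i.i.d. nulls, Ram and Ramdas (2026), Ramdas (2026), and Degenne and Serré (2026) identify optimal growth rates and stopping times. Those limits fix the alternative and let time grow or $\alpha$ vanish. Our result holds at fixed $\alpha$, uniformly over high-dimensional families, and for tests of any form.

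Comparing experiments through problems with finitely many decisions is classical (Torgersen, 1991). Simulating one nonparametric experiment from another generally requires smoothness (Nussbaum, 1996; Brown and Zhang, 1998). The closest dimension-free tool is the tensorization of the "less noisy" order (Makur and Polyanskiy, 2018; Polyanskiy and Wu, 2020). It compares information measures at a fixed sample size, and it needs the comparison to hold throughout the model. It therefore gives neither an exact level nor protection against bad predictions.

Our proof borrows three ideas:

- Lindeberg replacement with a soft maximum (Chatterjee, 2006; see Krzakala et al., 2016, for universality in terms of Fisher information).
- Entropy-regularized dynamic programming (Ziebart et al., 2010).
- The stability of the exponential mechanism (McSherry and Talwar, 2007).

## 3. Our Method: Exchanging Labels for Predictions

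For each context, fix a baseline law $Q$ of $(X,Y)$, such as that of the deployed model. We suppress the context and write
$$\theta^{\rm null}=Q(Y=1)\in(0,1),\qquad v=\theta^{\rm null}(1-\theta^{\rm null}),$$
$$f(X)=Q(Y=1\mid X),\qquad R^2=\mathrm{Var}_Q(f)/v .$$
Off the support of $Q$, the predictor $f$ takes arbitrary values in $[0,1]$.

We consider two regimes. Each has an imputed residual $S$, an *effective labeling rate* $\rho$, and a constant $G\ge1$.

| Regime | Allowed laws of $(X,Y)$ | $S$ | $\rho$ | $G$ |
|---|---|---|---|---|
| Label shift | $X$ given $Y$ as under $Q$ | $\big(\xi Y+(1-\xi)f-\theta^{\rm null}\big)/\rho$ | $\pi+(1-\pi)R^2$ | $\max_w 1/\rho$ |
| Unrestricted | all | $f+\frac{\xi}{\pi}(Y-f)-\theta^{\rm null}$ | $\dfrac{\pi}{1-(1-\pi)R^2}$ | $\max_w\rho/\pi$ |

We assume $\pi>0$, except that label shift also permits $\pi=0$ when $R^2>0$. In both regimes, $\mathbb E S=\theta-\theta^{\rm null}$ under every allowed law, and $\mathbb E_QS^2=v/\rho$ (Appendix A.3).

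### 3.1 Batch Mode: Imputed Statistics

We begin with an explicit construction. Fix the contexts, and let $\varphi$ be any real statistic in $\mathrm{Lab}(r)$. Its mean $g(\theta)=\mathbb E_\theta\varphi$ is affine in each $\theta_i$, so it extends to a polynomial on $\mathbb R^T$. Put $\tilde Y_i=\theta^{\rm null}+S_i$.

**Proposition 3.1.** *Under all allowed laws, $\mathbb E\,g(\tilde Y)=\mathbb E_\theta\varphi$. If $\theta\in(0,1)^T$ and $\mathrm{Var}(\tilde Y_i)\le\theta_i(1-\theta_i)/r_{w_i}$ for every $i$, then $\mathrm{Var}\,g(\tilde Y)\le\mathrm{Var}_\theta\,\varphi$.*

The proof is in Appendix A.1. This does not yet give a test. Even if $0\le\varphi\le1$, the statistic $g(\tilde Y)$ may be negative. With bad predictions its variance may be exponentially large, and clipping it can destroy the level.

### 3.2 Sequential Procedures and Validity

**Theorem 3.2.** (Informal) *Suppose each observation of a source experiment has likelihood ratio close to one, and can be imputed without bias from a target experiment. Then every source procedure has a target procedure that gives each output with no greater probability. Whenever the imputation also reduces variance, the two output distributions are close in total variation.*

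The formal statement and the proof are in Appendix A.2.

The proof replaces the units one at a time. A direct replacement argument pays a third-order error for every unit, which is too much when $T$ is large. We instead re-optimize the procedure before each replacement, with a small reward for entropy.

The optimizer is almost insensitive to the unit being replaced, so imputing that unit keeps all probabilities nonnegative. Unbiasedness preserves every output probability, whatever the quality of the predictions. The reduced variance increases the entropy by enough to absorb the third-order error, so these errors do not accumulate.

## 4. Power Analysis in the Binary Case

A profile has *effects at most $\varepsilon$* if $|\theta_i-\theta^{\rm null}_{w_i}|\le\varepsilon v_{w_i}$ for every $i$. No smoothness, sparsity or other relation among the $\theta_i$ is assumed.

The predictions are *$\gamma$-accurate* if, for every unit, their mean squared error is at most $1+\gamma$ times its baseline value:
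$$\mathbb E(Y_i-f(X_i))^2\le(1+\gamma)(1-R^2)v .$$
Under label shift, this holds automatically when $\varepsilon\le\gamma$.

### 4.1 The Sharp Exchange Rate

**Theorem 4.1.** *Consider either regime. Let $0<\gamma\le1/4$, and restrict attention to profiles with effects at most $\varepsilon$, where*
$$10^5\,G\,\varepsilon\,\log^2(50\,GJT/\gamma)\le\gamma^2. \tag{1}$$

*(a) For every procedure in $\mathrm{Lab}((1-3\gamma)\rho)$, there is one semi-supervised procedure, with the same outputs and times, that satisfies the following for every profile.*

- *Validity: under all allowed laws, each output $j\ge1$ has probability at most that of the original procedure.*
- *Power: under all allowed $\gamma$-accurate laws, the two output distributions are within total variation distance $\gamma$.*

*(b) Suppose $(1+3\gamma)\rho\le1$. One can assign allowed $\gamma$-accurate laws to each profile so that the following holds. For every semi-supervised procedure, there is one procedure in $\mathrm{Lab}((1+3\gamma)\rho)$ that, for every profile, gives each output with no greater probability and is within total variation distance $\gamma$.*

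The proof is in Appendix A.3, which also extends the unrestricted case of part (a) to labels with any finite number of classes. For bounded $G$, we may let $\gamma\to0$ whenever $\varepsilon\log^2(2JT)\to0$. Thus $T$, which is also the number of unknown parameters, may grow faster than any power of $1/\varepsilon$.

**Corollary 4.2.** *Assume (1) with $J=T$. Let $\mathcal H_0,\mathcal H_1$ be any sets of profiles with effects at most $\varepsilon$, and let $\alpha\in(0,1)$.*

*(i) Every level-$\alpha$ sequential test $\tau$ in $\mathrm{Lab}((1-3\gamma)\rho)$ has a semi-supervised counterpart $\tau'$ with anytime type-I error at most $\alpha$ under all allowed null laws. Under allowed $\gamma$-accurate laws,*
$$P(\tau\le t)-\gamma\le P(\tau'\le t)\le P(\tau\le t)\qquad\text{for all }t\le T .$$

*(ii) Fix $t\le T$. Let $\mathrm{Pow}(r)$ be the best worst-case power by time $t$ among level-$\alpha$ tests in $\mathrm{Lab}(r)$. Define $\mathrm{Pow}^{\rm ss}$ likewise for semi-supervised tests, with level over all allowed null laws and power over allowed $\gamma$-accurate alternatives. If $(1+3\gamma)\rho\le1$, then*
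$$\mathrm{Pow}((1-3\gamma)\rho)-\gamma\le\mathrm{Pow}^{\rm ss}\le\mathrm{Pow}((1+3\gamma)\rho)+\gamma .$$

*Proof.* Let output $j$ mean rejection at time $j$, and never reject after time $T$. Summing over $j\le t$ in part (a) gives (i) and the first inequality of (ii). Part (b) gives the second. ∎

Validity in Theorem 4.1 holds for each output separately. It therefore also preserves finitely valued e-statistics, with abstention read as zero. Likewise it preserves confidence sets chosen from a finite list, with abstention read as the whole space.

The two rates suggest why label shift is so useful with weak predictors. One simulation of Tenzer et al. (2026) has $n=15$, $N=135$ and correlation $0.3$. In the small-effect limit, such a batch is worth about $27.2$ labels under label shift and $16.3$ without it. If the hypothesis conditions on $X$ itself, as in their concept-shift problem, then $X$ belongs to the context. In that case $R^2=0$ and $\rho=\pi$, so predictions add nothing beyond the contexts.

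### 4.2 Larger Effects

In the unrestricted regime, condition (1) asks that the gain $G$ be small compared with $1/\varepsilon$. This is necessary, and beyond it the gain saturates.

**Proposition 4.3.** *Consider the unrestricted regime with effects at most $\varepsilon\le1/2$.*

*(a) Let $r=\frac18\min(\rho,\pi/\varepsilon)$ and let $T$ be arbitrary. Suppose a fixed-sample test of $\mathcal P$ in $\mathrm{Lab}(r)$ has worst-case errors summing to at most $\beta$. Then some semi-supervised test has worst-case errors summing to at most $2\sqrt\beta$, with arbitrary predictions under the null and $\frac12$-accurate predictions under the alternative.*

*(b) Take one context, any $r\in(0,1]$, and $T=\lceil60/(r\varepsilon^2v)\rceil$. In $\mathrm{Lab}(r)$, one can test $\theta\equiv\theta^{\rm null}$ against $\theta\equiv\theta^{\rm null}+\varepsilon v$ with both errors at most $0.1$. The worst-case errors of any semi-supervised test sum to at least $1-61\pi/(r\varepsilon)$, even with $\varepsilon$-accurate predictions under the alternative.*

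The proof is in Appendix A.4.

Some bound on $J$ is also necessary, so Theorem 4.1 cannot be obtained by simulating the missing labels. To see this, take label shift with $\pi=0$ and a judge that flips each label with probability $1/4$. Let $\theta_i=\frac12\pm\Delta$ with independent random signs.

For large $T$, the benchmark can name $k$ units with $Y_i=1$. Each of them independently has a plus sign with probability $\frac12+\Delta$. Given only the judge's verdicts, the signs are independent and each is plus with probability at most $\frac12+\frac\Delta2$. When $k\Delta^2$ is large, no semi-supervised procedure can reproduce the benchmark's list.

## 5. Conclusions and Future Work

For small effects, the effective sample size of prediction-powered inference applies to every test. Predictions provide exactly that many labels to first order, and the level is preserved exactly.

Three limitations remain. The reproducing procedure solves a linear feasibility problem of exponential size, and the constant in (1) is far from practical. Also, the bound on effects applies under the null as well as the alternative. It covers the point nulls of Tenzer et al. (2026), but not one-sided nulls that extend far from the baseline. It would be valuable to replace this bound by a stability condition on the original test, and to find efficient implementations.

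## Impact Statement

These results may help in planning annotation budgets. The larger of the two exchange rates relies on label shift, and should not be used when the judge's error pattern can change.

## Appendix A. Proofs

We write $Ph$ for the expectation of $h$ under $P$.

### A.1 Proof for Subsection 3.1

Since $g$ is affine in each variable,
$$g(\tilde Y)=\sum_{A\subseteq[T]}\partial_Ag(\theta)\prod_{i\in A}(\tilde Y_i-\theta_i).$$
The factors are independent and centered. Hence the mean is $g(\theta)$, and the variance is $\sum_{A\ne\emptyset}(\partial_Ag)^2\prod_{i\in A}\mathrm{Var}\,\tilde Y_i$.

In $\mathrm{Lab}(r)$, the score $\zeta_i$ of unit $i$ has variance $I_i=r_{w_i}/(\theta_i(1-\theta_i))$. The products $\prod_{i\in A}\zeta_i$ are orthogonal, and $\mathbb E[\varphi\prod_{i\in A}\zeta_i]=\partial_Ag(\theta)$. Bessel's inequality, as in Bhattacharyya (1946), gives
$$\mathrm{Var}\,\varphi\ge\sum_{A\ne\emptyset}(\partial_Ag)^2\prod_{i\in A}I_i^{-1}.$$
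Comparing the two sums term by term proves Proposition 3.1. ∎

### A.2 Proofs for Subsection 3.2

For each context $w$, fix the following objects:

- a finite source alphabet $\mathcal B_w$ and a finite target alphabet $\mathcal A_w$;
- a strictly positive probability $\kappa_w$ on $\mathcal B_w$;
- a linear map $H_w$ from functions on $\mathcal B_w$ to functions on $\mathcal A_w$, with $H_w1=1$.

A *unit law* is a triple $(w,P,P')$, where $P$ is a law on $\mathcal B_w$ and $P'$ is a law on $\mathcal A_w$. Let $\mathcal U^*\subseteq\mathcal U$ be arbitrary sets of unit laws. A *scenario* is a sequence $u\in\mathcal U^T$. It is *good* if it lies in $(\mathcal U^*)^T$.

At time $i$, the source experiment shows $w_i$ and an independent draw from $P_i$. The target experiment shows $w_i$ and an independent draw from $P_i'$. We denote their expectations by $\mathbb E_u$ and $\mathbb E_u'$.

**Theorem A.1.** *Let $\gamma\in(0,1)$, $\Lambda\ge1$ and $M=10\Lambda JT/\gamma$. Suppose $10^4\Lambda\varepsilon_0\log^2M\le\gamma^2$. Suppose also that, for every $(w,P,P')\in\mathcal U$ and every function $h$:*

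1. *$e^{-\varepsilon_0}\le P/\kappa_w\le e^{\varepsilon_0}$;*
2. *$P'(H_wh)=Ph$;*
3. *$\|H_wh\|_\infty\le\Lambda\|h\|_\infty$;*
4. *if the unit law is in $\mathcal U^*$ and $\kappa_wh=0$, then $P'(H_wh)^2\le(1-\gamma)Ph^2$.*

*Then every source procedure $\sigma^\circ$ has a target procedure $\sigma'$, with the same outputs and times, such that*
$$\mathbb E'_u\sigma'_j\le\mathbb E_u\sigma^\circ_j\quad\text{for all scenarios }u\text{ and all }j\ge1, \tag{2}$$
$$\sum_{j\ge1}\big(\mathbb E_u\sigma^\circ_j-\mathbb E'_u\sigma'_j\big)\le\gamma\quad\text{for all good scenarios }u. \tag{3}$$

Given (2), the left side of (3) is the total variation distance between the output distributions.

*Proof.* Set
$$\delta=\frac{\gamma}{2\log(J+1)},\qquad\omega=M^{-8},\qquad\ell=\log(1/\omega),\qquad a=\frac{19\varepsilon_0}{\delta}+5\varepsilon_0\ell .$$
Then $\delta<1$, $\varepsilon_0\le10^{-4}$ and $a\le78\,\varepsilon_0(\log M)/\gamma$. In particular,
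$$a\le\tfrac12,\qquad3a\ell\le0.19\,\gamma/\Lambda. \tag{4}$$

**Step 1: Duality.** The target procedures form a compact polytope, and (2) and (3) are closed conditions. It therefore suffices to satisfy them on an arbitrary finite set of scenarios. Always abstaining satisfies (2), so we may assume that this set contains a good scenario.

Minimizing the largest left side of (3), subject to (2), is a feasible linear program. Its Lagrange multipliers are a probability $\lambda$ on the good scenarios and costs $c(u,j)\ge0$.

Let *hybrid $i$* take its first $i$ observations from the target and the rest from the source. Denote its expectation by $\mathbb E^i_u$, and define
$$L_i(\sigma)=\sum_u\sum_{j\ge1}\big(\lambda(u)-c(u,j)\big)\,\mathbb E^i_u\sigma_j .$$
By linear programming duality, it is enough to prove, for all such $\lambda$ and $c$, that
$$\max_\sigma L_T(\sigma)\ge L_0(\sigma^\circ)-\gamma. \tag{5}$$

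Let $\phi(x)=-x\log x$, and put
$$U_i(\sigma)=L_i(\sigma)+\delta\sum_u\lambda(u)\,\mathbb E^i_u\sum_{j=0}^J\phi(\sigma_j).$$
Only good scenarios contribute to the entropy term, and that term lies in $[0,\gamma/2]$. Thus (5) follows from
$$\max U_i\ge\max U_{i-1}-\frac{\gamma}{2T},\qquad i=1,\dots,T. \tag{6}$$
We fix $i$ and prove (6).

**Step 2: The optimizer of $U_{i-1}$.** Every procedure can be written as
$$\sigma_j=q_j\prod_{l<j}(1-q_l),\qquad\sigma_0=\prod_{l\le J}(1-q_l),$$
where $q_j\in[0,1]$ is a function of the first $t_j$ observations. Conversely, all such functions define a procedure.

For a data prefix $z$ in hybrid $i-1$, let $p_u(z)$ be its probability in scenario $u$. Put
$$m(z)=\sum_u\lambda(u)p_u(z),\qquad c_j(z)=\sum_uc(u,j)p_u(z).$$
Write $h_2(q)=\phi(q)+\phi(1-q)$. The chain rule for entropy gives
$$U_{i-1}(\sigma)=\sum_{j=1}^J\ \sum_{z\text{ of length }t_j}\Big[\prod_{l<j}(1-q_l)\Big]\big\{q_j(m-c_j)+\delta m\,h_2(q_j)\big\}. \tag{7}$$

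Maximize (7) by backward induction. Let $V_j(z)$ be the optimal contribution of stages $j+1,\dots,J$, summed over the extensions of $z$, given that stage $j$ is passed. Stage $j$ maximizes
$$q(m-c_j)+(1-q)V_j+\delta m\,h_2(q).$$
If $m(z)=0$, we take $q_j=0$, which is optimal. Otherwise the optimal log-odds are
$$x_j=\log\frac{q_j}{1-q_j}=\frac1\delta\Big(1-\frac{c_j}m-\frac{V_j}m\Big). \tag{8}$$
From now on, $\sigma$ denotes this optimizer.

**Step 3: Stability.** Call $z,z'$ *neighbors* if they differ only in the draw of unit $i$, and not in its context. Primes in this step denote evaluation at $z'$.

By condition 1, the masses $m$ and $c_l$ at neighbors agree within a factor $e^{2\varepsilon_0}$. The same holds at their corresponding extensions. In particular, $m(z)=0$ if and only if $m(z')=0$.

Suppose $m(z)>0$. After division by $m(z)$ and $m(z')$ respectively, corresponding masses agree within a factor $e^{4\varepsilon_0}\le1+5\varepsilon_0$.

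Write the optimal continuation value $V_j/m$ as a gain, consisting of the terms with $m$, minus a cost, consisting of the terms with $c_l$. Both are nonnegative combinations of normalized masses. The gain is at most $1+\delta\log(J+1)\le3/2$. The cost is at most the gain, because never stopping has value zero.

Using the same continuation at $z'$ lowers the gain by at most $6\varepsilon_0$ and raises the cost by at most $7.5\varepsilon_0$. By symmetry,
$$|V_j/m-V_j'/m'|\le14\varepsilon_0 .$$
Also, (8) gives $c_j/m\le1+\delta x_j^-$, where $x^-=\max(-x,0)$. Therefore
$$|x_j'-x_j|\le19\varepsilon_0/\delta+5\varepsilon_0x_j^-. \tag{9}$$

Let $D=3a\ell+2J\omega$. We claim that, for neighbors and all $j=0,\dots,J$,
$$\sigma_j(z)\ge\omega\quad\Longrightarrow\quad\sigma_j(z')\ge(1-D)\,\sigma_j(z). \tag{10}$$

First consider the factor $q_j$, which is present when $j\ge1$. We have $x_j^-\le\log(1/q_j)\le\ell$. Since $\log q_j$ is 1-Lipschitz in $x_j$, (9) gives $q_j'\ge e^{-a}q_j$.

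Next consider a factor $1-q_l$. Stages with $m=0$ contribute the factor one at both points. At the other stages, put $y_l=-\log(1-q_l)=\log(1+e^{x_l})$.

- If $x_l\ge-\ell$, then $x_l'\le x_l+a$, and so $y_l'\le e^ay_l$.
- If $x_l<-\ell$, then $x_l'\le(1-5\varepsilon_0)x_l+19\varepsilon_0/\delta\le-\ell+a$, and so $y_l'\le e^a\omega$.

The factors appearing in $\sigma_j(z)\ge\omega$ satisfy $\sum_ly_l\le\ell$. Hence
$$\sum_l(y_l'-y_l)\le(e^a-1)\ell+e^aJ\omega\le2a\ell+2J\omega .$$
Together these bounds give $\sigma_j(z')\ge e^{-D}\sigma_j(z)$, which proves (10).

**Step 4: Removing tiny probabilities.** For $j\ge1$, set $\bar\sigma_j(z)=0$ if $\sigma_j<\omega$ at $z$ and at all its neighbors. Otherwise set $\bar\sigma_j(z)=(1-\sqrt\omega)\sigma_j(z)$. This still depends only on the first $t_j$ observations, so $\bar\sigma$ is a procedure. Its abstention probability is
$$\bar\sigma_0=\sqrt\omega+(1-\sqrt\omega)(\sigma_0+e_0),\qquad0\le e_0\le J\omega .$$

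For $j\ge1$, apply (10) at the neighbor that maximizes $\sigma_j$. For $j=0$, (10) gives
$$\bar\sigma_0(z')\ge(1-D)\bar\sigma_0(z)-(J+1)\omega,$$
and we also have $\bar\sigma_0\ge\sqrt\omega$. Thus, for all neighbors and all $j=0,\dots,J$,
$$\bar\sigma_j(z')\ge(1-D-2J\sqrt\omega)\,\bar\sigma_j(z)\ge\Big(1-\frac\gamma{4\Lambda}\Big)\bar\sigma_j(z). \tag{11}$$
The last inequality uses (4) and $J\sqrt\omega\le10^{-4}\gamma/\Lambda$.

Passing to $\bar\sigma$ moves probability at most $d=2J\sqrt\omega$ to abstention. This cannot increase any cost. Moreover, $|\phi(x)-\phi(y)|\le\phi(|x-y|)\le\sqrt{|x-y|}$ for $x,y\in[0,1]$ with $|x-y|\le1/2$. Hence
$$U_{i-1}(\sigma)-U_{i-1}(\bar\sigma)\le d+(J+1)\sqrt d\le5J^2M^{-2}\le\frac\gamma{2T}. \tag{12}$$

**Step 5: Imputing unit $i$.** Define $\hat\sigma_j$ by applying $H=H_{w_i}$ to $\bar\sigma_j$ as a function of the draw of unit $i$. All contexts and all other draws are held fixed.

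Since $H$ is linear and $H1=1$, we have $\sum_{j=0}^J\hat\sigma_j=1$. Each $\hat\sigma_j$ with $j\ge1$ depends only on the first $t_j$ observations. In particular, it is unchanged when $t_j<i$.

Fix $j$ and the other data. Let $h$ be the resulting function of the draw, and put $\mu=\kappa_{w_i}h$. If $\mu=0$, then $h=0$ and $Hh=0$. Otherwise write $h=\mu(1+g)$, where $\kappa_{w_i}g=0$. By (11) and condition 3,
$$\|g\|_\infty\le\frac\gamma{2\Lambda},\qquad\|Hg\|_\infty\le\frac\gamma2 .$$
Thus $Hh=\mu(1+Hg)\ge0$, and $\hat\sigma$ is a procedure in hybrid $i$. Condition 2 and independence give $L_i(\hat\sigma)=L_{i-1}(\bar\sigma)$.

It remains to compare the entropies. Let $k(y)=(1+y)\log(1+y)-y$. Then
$$\phi(\mu(1+y))=\phi(\mu)+\mu\phi'(\mu)y-\mu k(y),$$
and Taylor's theorem gives
$$\frac{y^2}{2+\gamma}\le k(y)\le\frac{y^2}{2-\gamma}\qquad\text{for }|y|\le\gamma/2 .$$
The linear terms have equal means by condition 2. For a unit law in $\mathcal U^*$, condition 4 yields
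$$P'k(Hg)\le\frac{1-\gamma}{2-\gamma}\,Pg^2\le\frac{Pg^2}{2+\gamma}\le Pk(g).$$
Therefore $P'\phi(Hh)\ge P\phi(h)$.

Summing over $j$, and averaging over the other data and over $\lambda$, gives $U_i(\hat\sigma)\ge U_{i-1}(\bar\sigma)$. With (12), this proves (6) and the theorem. ∎

### A.3 Proofs for Subsection 4.1

Put $t=\theta-\theta^{\rm null}$, so that $|t|\le\varepsilon v$. Condition (1) implies $G\varepsilon\le\gamma/4$.

**Moments of $S$.** Under label shift, an allowed law has density $1+t(Y-\theta^{\rm null})/v$ with respect to $Q$. This density lies in $[1-\varepsilon,1+\varepsilon]$. Since $\mathrm{Cov}_Q(f,Y)=\mathrm{Var}_Qf=R^2v$, we obtain
$$\mathbb ES=t,\qquad\mathbb E_QS^2=v/\rho,\qquad|S|\le1/\rho .$$

In the unrestricted regime, $S=(Y-\theta^{\rm null})+(\xi/\pi-1)(Y-f)$. Hence $\mathbb ES=t$, $|S|\le1/\pi$, and
$$\mathbb ES^2=\mathbb E(Y-\theta^{\rm null})^2+(1/\pi-1)\,\mathbb E(Y-f)^2 .$$
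This equals $v/\rho$ under $Q$. In both regimes, allowed $\gamma$-accurate laws therefore satisfy
$$\mathbb ES^2\le(1+\gamma)v/\rho. \tag{13}$$

**The imputation map.** Suppose the source law is $P=(1+t\zeta)\kappa$, where $\kappa\zeta=0$ and $|t\zeta|\le b\le1/2$. Suppose the target supplies a statistic $Z$ with mean $t$. Define
$$Hh=\kappa h+\kappa(h\zeta)\,Z .$$
Then $H1=1$, and conditions 1–3 of Theorem A.1 hold with $\varepsilon_0=2b$ and any $\Lambda\ge1+\kappa|\zeta|\,\|Z\|_\infty$. If $\kappa h=0$, the Cauchy–Schwarz inequality gives
$$P'(Hh)^2\le\frac{(\kappa\zeta^2)(P'Z^2)}{1-b}\,Ph^2. \tag{14}$$

**Proof of Theorem 4.1(a).** The source is $\mathrm{Lab}(r)$ with $r=(1-3\gamma)\rho$, and $\kappa$ is its law at $\theta^{\rm null}$. Here $\zeta=(Y-\theta^{\rm null})/v$ when the label is revealed, and $\zeta=0$ otherwise. Thus
$$b=\varepsilon,\qquad\kappa\zeta^2=r/v,\qquad\kappa|\zeta|=2r .$$
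Take $Z=S$. Let $\mathcal U$ consist of the allowed laws with effects at most $\varepsilon$, and $\mathcal U^*$ of those that are $\gamma$-accurate.

We may take $\Lambda=3G$. By (13), the factor in (14) is at most $(1-3\gamma)(1+\gamma)/(1-\varepsilon)\le1-\gamma$. Condition (1) implies the numerical hypothesis of Theorem A.1, and part (a) follows. ∎

**Proof of Theorem 4.1(b).** Let $S_1$ be $S$ evaluated at $\xi=1$. Assign to a unit with effect $t$ the law
$$Q_t=(1+t\rho S_1/v)\,Q .$$
Its density is within $b$ of one, where $b=\varepsilon$ under label shift and $b=G\varepsilon$ in the unrestricted regime. It is an allowed probability law, and it is $\gamma$-accurate.

In both regimes, $\mathbb E_Q[S_1\mid X]$ is the value of $S$ at $\xi=0$. Hence the semi-supervised observation has law $(1+t\zeta)\kappa$, where $\kappa$ is its law under $Q$, restricted to its support, and $\zeta=\rho S/v$. We have $\kappa\zeta^2=\rho/v$ and $\mathbb E_{Q_t}S=t$. In particular, $Q_t$ has the required label mean.

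Use this as the source. Use $\mathrm{Lab}(r)$ with $r=(1+3\gamma)\rho$ as the target, and let $\mathcal U^*=\mathcal U$. Take $Z=(Y-\theta^{\rm null})/r$ when the label is revealed, and $Z=0$ otherwise. Then $|Z|\le1/\rho$ and $P'Z^2\le(1+\varepsilon)v/r$. The factor in (14) is at most
$$\frac{1+\gamma/4}{(1+3\gamma)(1-\gamma/4)}\le1-\gamma,$$
since $\gamma\le1/4$.

Under $Q$, each of $|Y-\theta^{\rm null}|$, $|f-\theta^{\rm null}|$ and $|Y-f|$ has mean at most $2v$. This gives the following constants.

- Under label shift, $\kappa|\zeta|\le2$, so we take $\Lambda=3G$ and $\varepsilon_0=2\varepsilon$.
- In the unrestricted regime, $\kappa|\zeta|\le4\rho$, so we take $\Lambda=5$ and $\varepsilon_0=2G\varepsilon$.

In both cases (1) permits the use of Theorem A.1. ∎

**Extension to many classes.** Let $Y$ take finitely many values, with a strictly positive baseline law $\nu$ and $|P_Y/\nu-1|\le\varepsilon$. For a probabilistic predictor $f(y\mid X)$, write $f_h=\sum_yf(y\mid X)h(y)$. Fix $R^2\in[0,1]$, and call the predictor $\gamma$-accurate if
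$$\mathbb E(h(Y)-f_h)^2\le(1+\gamma)(1-R^2)\,\nu h^2\qquad\text{whenever }\nu h=0 .$$
Then part (a) holds in the unrestricted regime, with no dependence on the number of classes.

To see this, let $\bot$ denote a hidden label and take
$$Hg=(1-r)g(\bot)+r\Big\{f_g+\frac\xi\pi\big(g(Y)-f_g\big)\Big\}.$$
Conditions 1–3 hold with $\varepsilon_0=2\varepsilon$ and $\Lambda=3G$. If $\kappa g=0$, put $h=g-\nu g$ on the labels. Then $Hg=r\{f_h+\frac\xi\pi(h(Y)-f_h)\}$ and $r\,\nu h^2\le\kappa g^2$. The calculation leading to (13) gives
$$P'(Hg)^2\le(1+\gamma)\frac{r^2}\rho\,\nu h^2\le(1+\gamma)(1-3\gamma)\,\kappa g^2\le(1-\gamma)Pg^2,$$
which is condition 4. ∎

### A.4 Proofs for Subsection 4.2

**Proof of Proposition 4.3(a).** By compactness and the minimax theorem, it suffices to treat two finitely supported priors, one on the nulls and one on the accurate alternatives. The least sum of errors between their mixture laws $m_0,m_1$ is at most the affinity $\sum\sqrt{m_0m_1}$. In $\mathrm{Lab}(r)$, the given test and the Cauchy–Schwarz inequality bound this affinity by $2\sqrt\beta$.

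We show that replacing one benchmark unit by a semi-supervised unit cannot increase the affinity. Condition, under each prior, on all contexts and all other observations. The remaining unit then has semi-supervised laws $P_0,P_1$. Their label means have effects at most $\varepsilon$, and differ by some $\Delta\le2\varepsilon v$ in absolute value. The bound (13), with $\gamma=1/2$, is preserved by mixing, so $P_1S^2\le2v/\rho$.

Each label probability is at least half its baseline value. The affinity of the benchmark unit is therefore at least $1-r\Delta^2/(4v)$.

For the semi-supervised unit, let $e=1+s(S-P_1S)$ with $|s|=r\Delta/v\le\pi/4$. Choose the sign of $s$ so that $P_0e=1-r\Delta^2/v$. Since $|e-1|\le1/2$,
$$P_1(1/e)\le1+2s^2\,\mathrm{Var}_{P_1}S\le1+\frac{r\Delta^2}{2v}.$$
By Cauchy–Schwarz, the affinity of this unit is at most
$$\sqrt{P_0e\cdot P_1(1/e)}\le1-\frac{r\Delta^2}{4v}.$$
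Summing over the conditioning data, and replacing the units in turn, proves (a). ∎

**Proof of Proposition 4.3(b).** In $\mathrm{Lab}(r)$, average the statistics $Z$ from the proof of Theorem 4.1(b), and reject above $\varepsilon v/2$. Chebyshev's inequality bounds each error by $6/(rT\varepsilon^2v)\le0.1$.

For the semi-supervised problem, let the alternative be the label shift of $Q$ with effect $\varepsilon v$. It is $\varepsilon$-accurate. Obtain a null law from it by keeping $X$ and changing $Y$ from one to zero on an event of probability $\varepsilon v$.

Under this coupling, the two data sets differ with probability at most $T\pi\varepsilon v\le61\pi/(r\varepsilon)$. This bounds their total variation distance and proves (b). ∎
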